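# The Number of Hidden Nodes Needed for a Chessboard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether slanted hyperplanes can reduce the first hidden layer of a threshold network that classifies a $d$-dimensional chessboard of $a^d$ clusters. If the clusters are cubes whose side is at least $3/4$ of the grid spacing, the minimum number of nodes is exactly $d(a-1)$, for all $a$ and $d$, and the optimal layer is essentially unique. For clusters of any fixed positive size, separated by hyperplanes that do not cut them, the minimum is $(1-o(1))da$ as $a\to\infty$. Both results rest on a sharp plank theorem for products of arbitrary measurable sets.

## 1 Introduction

The first hidden layer of a threshold network is an arrangement of hyperplanes, and later layers see only the region in which an input lies. Mehrotra, Mohan and Ranka [14] estimate the training samples a network needs by counting the regions and hyperplane segments of this arrangement. Their worked example is a chessboard of $M=a^d$ clusters. They take the least number of separating hyperplanes to be about $da$, whatever the number of classes.

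Axis-parallel hyperplanes attain this figure, but no argument for its optimality is given. In the plane there is a simple one: the outer cycle of the grid has $4(a-1)$ edges, and a line crosses at most two. In high dimensions, a slanted hyperplane can separate on the order of $\sqrt d$ times as many neighboring pairs as an axis-parallel one. Can a network turn this advantage into a smaller first layer?

Let $a,d\ge2$, $0<\sigma<1$ and $[a]=\{1,\dots,a\}$. The *clusters* are the cubes $z+[-\sigma/2,\sigma/2]^d$ for $z\in[a]^d$. Each has a class, and the clusters at $z$ and $z+e_i$ always have different classes.

A network has $n$ *hidden nodes* if its first layer computes the bits $\mathbf 1[w_j\cdot x\ge t_j]$, $1\le j\le n$, where $w_j\ne0$. Its output may be any function of these bits. The network *solves* the chessboard if it is correct at every point of every cluster. It is *cluster-preserving* if each hidden node is constant on each cluster. This is the setting of [14], where clusters lie inside regions.

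The hyperplanes $x_i=m+\frac12$ give a cluster-preserving solution with $d(a-1)$ hidden nodes, so the question concerns lower bounds.

### 1.1 Main Results

Sections 2 and 3 state two covering theorems, and Section 4 applies them to networks. The longer proofs are in the appendix. We show the following.

1. Planks covering a product $E_1\times\dots\times E_d$ of measurable sets have total relative width at least $1$, where widths are measured against the box with sides $|E_1|,\dots,|E_d|$ (Theorem 1).
2. Every solution of the chessboard has at least $\sigma d(a-1)$ hidden nodes (Corollary 1).
3. If $\sigma\ge3/4$, every solution has at least $d(a-1)$ hidden nodes. In a solution of that size, the hyperplanes run between consecutive layers of clusters, one per gap (Theorem 3).
4. For fixed $d$ and any fixed $\sigma>0$, every cluster-preserving solution has at least $(1-o(1))da$ hidden nodes (Theorem 4).

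The exact count in item 3 needs some hypothesis on $\sigma$. It fails for $a=2$, $d=6$ and $\sigma<1/19$.

### 1.2 Related Work

For point clusters and $a=2$, separating all neighbors is the problem of slicing the edges of the $d$-cube. Paterson sliced the $6$-cube with five hyperplanes (see [15]), and Soiffer et al. [17] sliced the $10$-cube with eight. Xie [18] proved a lower bound of $d^{1-o(1)}$, and a bound $\Omega(d/\log d)$ of Wang and Zhang is reported in [19]. For integer weights of absolute value at most $C$, Sauermann and Xu [16] proved the bound $d/(4C)$.

Writing each grid coordinate as a sum of $a-1$ bits transfers these results to the chessboard. They give $\Omega(da/\log(da))$ in general and $d(a-1)/(4C)$ for bounded weights. For fixed $d$ and large $a$, Theorem 4 replaces $1/(4C)$ by the optimal constant $1$. The figure $dM^{1/d}$ is also quoted in [13] for separating all points of a grid. We know of no proof of that constant for $d\ge3$.

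Bang [5] solved Tarski's plank problem. Ball [4] proved that planks covering a symmetric convex body have total relative width at least $1$. Theorem 1 extends the case of a box to non-convex products, using a nonlinear form of Bang's maximization over signs. The volume-preserving map in its proof adapts an idea of Bakaev and Polyanskii [2]. They also use a coordinatewise rescaling in their work on cube annuli [3].

Ambrus, Bárány, Frankl and Varga [1] applied Ball's theorem to lines meeting the cells of a planar chessboard, and proposed studying plank problems for lattice points. Our passage to the lattice uses the tools of Green, Tao and Ziegler [8–12]. Candela and Sisask [6, 7] earlier used related methods to compare solution counts in different groups.

## 2 Planks and Product Sets

The union of the clusters is a Cartesian product, but it is not convex. One could apply Ball's theorem to its convex hull and treat the gaps as extra planks. The gaps alone have total relative width about $d(1-\sigma)$, however, so this gives nothing in high dimensions. The next theorem shows that the gaps can simply be deleted. We write $|S|$ for the Lebesgue measure of $S\subset\mathbb R$.

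**Theorem 1.** *Let $E=E_1\times\dots\times E_d$, where $d\geq 1$ and each $E_i\subset\mathbb R$ has finite positive measure. Let $w_1,\dots,w_n\in\mathbb R^d$ be nonzero, let $S_1,\dots,S_n\subset\mathbb R$ be measurable, and put*
$$\rho=\sum_{j=1}^n\frac{|S_j|}{\sum_{i=1}^d|w_{ji}|\,|E_i|}.$$
*If $\rho<1$, then*
$$\operatorname{vol}\{x\in E:\ w_j\cdot x\notin S_j\text{ for all }j\}\ \ge\ (1-\rho)^d\operatorname{vol}E.$$

Thus covering $E$, even up to a null set, requires $\rho\ge1$. This is sharp for every product: take $w_1=e_1$ and $S_1=E_1$. When the $E_i$ are intervals, the covering statement is Ball's theorem for a box. When $n=1$, it is the one-dimensional Brunn–Minkowski inequality.

## 3 Groups of Parallel Lattice Hyperplanes

Theorem 1 weakens as the clusters shrink. For hyperplanes in a fixed number of parallel groups with integer normals, it has a counterpart that applies to the cluster centers themselves. An integer vector is *primitive* if its entries have no common factor.

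**Theorem 2.** *Fix pairwise non-parallel primitive vectors $u_1,\dots,u_k\in\mathbb Z^d$. Let $S_1,\dots,S_k\subset\mathbb Z$ satisfy*
$$\rho=\sum_{j=1}^k\frac{\#S_j}{a\|u_j\|_1}<1.$$
*Then the proportion of $x\in[a]^d$ with $u_j\cdot x\notin S_j$ for all $j$ is at least $(1-\rho)^d-o(1)$. The error tends to $0$ as $a\to\infty$, uniformly in the sets $S_j$.*

The $S_j$ are arbitrary. In particular, different groups may try to share the work by covering different residue classes.

## 4 Number of Hidden Nodes Required

### 4.1 Arbitrary Networks

**Corollary 1.** *Every network solving the chessboard has at least $\sigma d(a-1)$ hidden nodes.*

**Proof.** Let $E$ be the union of the clusters with centers in $[a-1]^d$. It is a product of sets of measure $\sigma(a-1)$. Fix $i$. For each $x\in E$, some node distinguishes $x$ from $x+e_i$. Node $j$ does so only when $w_j\cdot x$ lies in an interval of length $|w_{ji}|$. Theorem 1 gives
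$$\sum_j\frac{|w_{ji}|}{\|w_j\|_1}\ge\sigma(a-1).$$
Now sum over $i$. □

For large clusters the factor $\sigma$ can be removed.

**Theorem 3.** *If $\sigma\ge3/4$, every network solving the chessboard has at least $d(a-1)$ hidden nodes. If it has exactly that many, its hyperplanes can be indexed as $H_{i,m}$, with $i\in[d]$ and $m\in[a-1]$, so that $H_{i,m}$ separates the interiors of the clusters with $z_i\le m$ from those with $z_i>m$.*

For example, computing the parity of $d$ bits, when each input may be perturbed by up to $3/8$, takes exactly $d$ first-layer threshold nodes at any depth.

### 4.2 Cluster-Preserving Networks

A hyperplane that avoids all clusters acts on their centers like one with bounded integer weights. Theorem 2 then confirms the estimate in [14] for every positive cluster size.

**Theorem 4.** *Fix $d$ and let $a\to\infty$.*

*(i) For each fixed $C$, nodes with weight vectors in $\{-C,\dots,C\}^d$ that distinguish all neighboring points of $[a]^d$ number at least $(1-o(1))da$.*

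*(ii) For each fixed $\sigma>0$, a cluster-preserving solution has at least $(1-o(1))da$ hidden nodes.*

### 4.3 Small Clusters

Take two classes, given by the parity of $\sum_i z_i$. For $\sigma<1/2$, the $2(a-1)$ hyperplanes $x_1+x_2=m+\frac12$, $2\le m\le 2a-1$, can replace two axis-parallel groups. So the second statement of Theorem 3 fails in this range.

For still smaller clusters the count fails too, as a form of Paterson's configuration shows. Let $a=2$ and $d=6$, and rescale the centers to $y\in\{\pm1\}^6$. With $X=y_1+y_2+y_3$, $Y=y_4+y_5$ and $Z=y_6$, consider the forms
$$X+3Y-4Z,\quad -2X+3Y-Z,\quad 3X+Y-4Z,\quad -X+3Y+6Z,\quad 3X+Y+8Z.$$
Their signs for $Z=1$ are:

| | $X=-3$ | $X=-1$ | $X=1$ | $X=3$ |
|---|---|---|---|---|
| $Y=-2$ | `---+-` | `---++` | `----+` | `--+-+` |
| $Y=0$ | `-+-+-` | `-+-++` | `---++` | `--+++` |
| $Y=2$ | `-+-++` | `++-++` | `+++++` | `+-+++` |

Equal entries occur only at points of equal parity. The map $y\mapsto-y$ preserves parity and negates the signs, and no entry is the negative of another. Hence the five signs determine parity on the whole cube. Each form takes odd values and has coefficient $\ell_1$-norm at most $19$. So for $\sigma<1/19$, five nodes give a cluster-preserving solution, whereas $d(a-1)=6$.

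## 5 Concluding Discussion

Slanted hyperplanes save nothing on a chessboard of large clusters. They save at most a vanishing fraction on a large board whose clusters are kept intact. The number of classes plays no role in either bound. For $\sigma\ge3/4$, a smallest first layer also has the same regions and adjacencies inside the board as the axis-parallel one. The segment count used in [14] is therefore forced by minimality.

Two questions remain open. When $\sigma<3/4$ and hyperplanes may cut clusters, our general bounds differ by the factor $\sigma$. In particular, we prove nothing new for point clusters with unrestricted weights. Also, Theorem 4 gives no explicit error term, and we do not know whether $d(a-1)$ is exact there for all large $a$.

## 6 Appendix

### 6.1 Covering a Product Set

**Theorem 1:** *If $\rho<1$, at least a fraction $(1-\rho)^d$ of $E$ is uncovered.*

**Proof.** Both $\rho$ and the uncovered volume are continuous under approximation of the $E_i$ in measure. Once $E$ is bounded, the same holds for the $S_j$. So we may take all these sets to be finite unions of bounded intervals. By repeating vectors $w_j$, we may assume
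$$S_j=(t_j-\delta_j/2,\ t_j+\delta_j/2),\qquad\delta_j>0.$$
By continuity again, assume every $w_{ji}\ne0$. Finally, rescale so that $|E_i|=1$ and $\|w_j\|_1=1$. Then $\rho=\sum_j\delta_j$.

*Choice of weights.* Let $\Delta$ be the convex hull of the vectors $\bar w_j=(|w_{j1}|,\dots,|w_{jd}|)$. Each $\lambda\in\Delta$ has positive entries summing to $1$. Put
$$c_j(\lambda)=\frac{\delta_j}{\sum_i w_{ji}^2/\lambda_i}.$$
The denominator is at least $1$ by Cauchy–Schwarz, so $c_j\le\delta_j$. The continuous map $\lambda\mapsto\sum_jc_j\bar w_j/\sum_jc_j$ sends $\Delta$ to itself. Take a fixed point, which exists by Brouwer's theorem. It satisfies
$$\sum_jc_j|w_{ji}|=\lambda_i\sum_jc_j\le\rho\lambda_i\qquad\text{for all }i.\tag{1}$$

*Choice of signs.* Let $X_i$ be the increasing piecewise translation carrying $[0,1]$ onto $E_i$, up to endpoints. Then $X_i(v)-X_i(u)\ge v-u$ for $v\ge u$. Hence $\Psi_i(v)=\int_0^vX_i$ satisfies
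$$\Psi_i(v)\ge\Psi_i(u)+X_i(u)(v-u)+\tfrac12(v-u)^2\qquad(u,v\in[0,1]).\tag{2}$$

For $p\in[\rho/2,1-\rho/2]^d$ and $\varepsilon\in\{\pm1\}^n$, set
$$h_i=p_i+\frac1{2\lambda_i}\sum_j\varepsilon_jc_jw_{ji}.$$
By (1), $h_i\in[0,1]$. Given $p$, choose the lexicographically first $\varepsilon$ maximizing
$$\sum_i\lambda_i\Psi_i(h_i)-\frac12\sum_j\varepsilon_jc_jt_j,$$
and put $x_i=X_i(h_i)$.

Reversing $\varepsilon_j$ changes $h_i$ by $-\varepsilon_jc_jw_{ji}/\lambda_i$. By (2), the objective then increases by at least
$$-\varepsilon_jc_j(w_j\cdot x-t_j)+\frac{c_j^2}{2}\sum_i\frac{w_{ji}^2}{\lambda_i}
=c_j\Big(\frac{\delta_j}2-\varepsilon_j(w_j\cdot x-t_j)\Big).$$
Maximality therefore gives
$$\varepsilon_j(w_j\cdot x-t_j)\ge\delta_j/2\qquad\text{for all }j,\tag{3}$$
so $x$ is uncovered.

*Volume.* By (3), $h$ determines $\varepsilon$, and hence $p$. Thus $p\mapsto h$ is injective. It is a translation on each of finitely many measurable pieces, so its image has volume $(1-\rho)^d$. The map $h\mapsto x$ also preserves volume. □

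### 6.2 Covering a Grid

**Theorem 2:** *For fixed integer directions, at least a fraction $(1-\rho)^d-o(1)$ of the grid is uncovered.*

We write $N$ for $a$. The plan is to replace the $S_j$ by subsets of $\mathbb R$ with the same sizes and covering behavior, and then apply Theorem 1.

Filtered nilmanifolds, polynomial sequences and Gowers norms are as in [8, 10]. All Lie groups are connected and simply connected. A polynomial sequence of degree at most $s$ with $g(0)=1$ has the form $g(t)=\exp\sum_{l=1}^st^lX_l$, where $X_l$ lies in the $l$-th Lie algebra of the filtration. This formula also makes sense for real $t$. We use three published results.

**(A) Regularity** ([8, Proposition 2.7], based on [12]). Given $s$ and $\delta>0$, every $f:[N]\to[0,1]$ is within $\delta$, in the $U^{s+1}[N]$ norm, of a sequence $F(g(t)\Gamma)$. Here $G/\Gamma$ comes from a finite list of filtered nilmanifolds of degree at most $s$, the sequence $g$ is polynomial, and $F:G/\Gamma\to[0,1]$ has bounded Lipschitz norm. The list and the bound depend only on $s$ and $\delta$.

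**(B) The generalized von Neumann inequality** ([9, Proposition 7.1]). Fix pairwise non-parallel $u_1,\dots,u_k$ and an integer $C>\max_j\|u_j\|_1$. Suppose $f_1,\dots,f_k$ are bounded by $1$ on $[-CN,CN]\cap\mathbb Z$, and one of them has $U^{k+1}$ norm at most $\delta$. Then
$$\Big|N^{-d}\sum_{x\in[N]^d}\prod_jf_j(u_j\cdot x)\Big|\le\kappa(\delta)+o(1),$$
where $\kappa(\delta)\to0$ as $\delta\to0$.

**(C) Equidistribution** ([10, Theorem 8.6], in the equal-sides case proved in [11]). Fix a filtered nilmanifold $H/\Lambda$, a continuous function $F$ on it, and $\delta>0$. There are a constant $B$ and finitely many nontrivial continuous homomorphisms $\eta:H\to\mathbb R$, with $\eta(\Lambda)\subset\mathbb Z$, having the following property. If $h:\mathbb Z^d\to H$ is polynomial and the mean of $F(h(v)\Lambda)$ over $v\in[N]^d$ differs from $\int F$ by more than $\delta$, then for one of these $\eta$,
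$$\eta(h(v))=\sum_r\alpha_r\binom vr,\qquad\operatorname{dist}(\alpha_r,\mathbb Z)\le BN^{-|r|}\quad\text{for all multi-indices }r\ne0.$$

The next lemma adapts the factorization argument of [10]. Its purpose is to keep the $j$-th component a function of $u_j\cdot x$ alone.

**Lemma 1.** *Let $G/\Gamma=\prod_{j=1}^kG_j/\Gamma_j$ be a product of fixed filtered nilmanifolds. Let $g_N(x)=(g_{j,N}(u_j\cdot x))_j$, where each $g_{j,N}$ is polynomial and $g_{j,N}(0)=1$. Along a subsequence, there are continuous maps $\tilde g_N(x)=(\tilde g_{j,N}(u_j\cdot x))_j$ on $\mathbb R^d$ and a fixed finite family $(\beta_b)$ in $G$ such that*
$$\sum_{x\in NP\cap\mathbb Z^d}\Phi(g_N(x)\Gamma)=\mathbb E_b\int_{NP}\Phi(\tilde g_N(x)\beta_b\Gamma)\,dx+o(N^d)\tag{4}$$
*for every polytope $P$ and every continuous $\Phi$. Here $b$ is uniformly distributed.*

**Proof.** Let $\mathfrak p$ consist of the maps from $\mathbb R^d$ to the Lie algebra of $G$ whose $j$-th component is $\sum_{l\ge1}(u_j\cdot x)^lX_{j,l}$, with $X_{j,l}$ in the $l$-th filtration algebra of $G_j$. Under the pointwise bracket, $\mathfrak p$ is a finite-dimensional nilpotent Lie algebra. It is defined over $\mathbb Q$ and graded by degree, and $g_N\in\exp\mathfrak p$.

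Call a sequence of polynomials without constant term *slow* if its degree-$l$ coefficients are $O(N^{-l})$. Call it *rational* if its coefficients are rational with bounded denominators. Apply these terms to $\exp\mathfrak p$ through the logarithm. By the Baker–Campbell–Hausdorff formula, both classes are closed under products.

Consider factorizations, along subsequences,
$$g_N=e_Nh_N\gamma_N,$$
with $e_N$ slow, $\gamma_N$ rational, and $h_N\in\exp\mathfrak q$ for a fixed rational graded subalgebra $\mathfrak q\subset\mathfrak p$. The choice $\mathfrak q=\mathfrak p$ is available. Take a factorization with $\dim\mathfrak q$ minimal. Let $\mathfrak h$ be the rational Lie algebra generated by all values of members of $\mathfrak q$. Give $H=\exp\mathfrak h$ the filtration induced from $G$.

*Step 1. There is no nonzero rational Lie homomorphism $\eta:\mathfrak h\to\mathbb R$ such that, along a subsequence, $\eta(\log h_N)=A_N+B_N$ with $A_N$ slow and $B_N$ rational.*

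Suppose there is one. The linear map $T:X\mapsto\eta\circ X$ on $\mathfrak q$ is rational, preserves degree and vanishes on brackets. It is nonzero because the values of $\mathfrak q$ generate $\mathfrak h$. Choose a rational degree-preserving linear map $T'$ from real polynomials to $\mathfrak q$ with $TT'T=T$. Then $T'A_N$ is slow, $T'B_N$ is rational, and
$$\exp(-T'A_N)\,h_N\exp(-T'B_N)\in\exp\ker T.$$
Absorbing the outer factors into $e_N$ and $\gamma_N$ replaces $\mathfrak q$ by $\ker T$. This contradicts minimality.

*Step 2. Fix a cube $P$ and a lattice $\Lambda\subset H$ commensurable with $H\cap\Gamma$. Then $h_N(x)\Lambda$ equidistributes in $H/\Lambda$ as $x$ ranges over $NP\cap(b+q\mathbb Z^d)$, for any fixed residue class. It also equidistributes as $x$ ranges over the real cube $NP$.*

In the first case the points are, up to a negligible proportion, $x_N+qv$ with $v\in[N']^d$, where $N'\asymp N$ and $x_N=O(N)$ is an integer vector. If equidistribution fails, (C) gives a fixed $\eta$ along a subsequence. For it, $\eta(h_N(x_N+qv))$ is the sum of a constant, a slow polynomial and an integer-valued polynomial. Substitute $v=(x-x_N)/q$ and discard constant terms, which is allowed since $h_N(0)=1$. This writes $\eta\circ h_N$ as slow plus rational, contrary to Step 1.

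In the second case, a failure for the integral is also a failure for its Riemann sums on a grid of $m^d$ points in $NP$, for all sufficiently large $m$. For each $N$, choose $m$ so large that all nonconstant coefficients $\alpha_r$, in the grid coordinates, have absolute value below $1/2$ for every $\eta$ in (C). Then (C) bounds the coefficients themselves by $Bm^{-|r|}$. In the original coordinates, $\eta\circ h_N$ is therefore slow along a subsequence. This again contradicts Step 1.

*Step 3. Conclusion.* Rational polynomial sequences with bounded denominators are periodic modulo $\Gamma$, with bounded period, and their values lie in finitely many cosets [10, Appendix A]. After passing to a subsequence, there are thus a fixed $q$ and fixed rational elements $\beta_b$ with
$$\gamma_N(x)\Gamma=\beta_b\Gamma\qquad\text{whenever }x\equiv b\pmod q.$$
We may also assume that $e_N(Ny)$ converges locally uniformly to a map $e(y)$.

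Put $\tilde g_N=e_Nh_N$. It lies in $\exp\mathfrak p$, so it has the required form. Let $\Lambda_b=H\cap\beta_b\Gamma\beta_b^{-1}$. Approximate $P$ by a union of small cubes and apply Step 2 on each. After division by $N^d$, both the sum and the averaged integral in (4) converge to
$$\mathbb E_b\int_P\int_{H/\Lambda_b}\Phi(e(y)h\beta_b\Gamma)\,dh\,dy.\qquad\square$$

**Proof of Theorem 2.** Suppose the theorem fails. Then along a sequence of $N$, the parameters $\rho$ converge to some $\rho_0\le1$, while the uncovered proportion is at most $(1-\rho_0)^d-\theta$ for a fixed $\theta>0$.

Let $I=[-CN,CN]$, with $C$ as in (B). Fix $\delta>0$, and apply (A) with $s=k$ to $1-\mathbf 1_{S_j}$ on $I\cap\mathbb Z$. Pass to a subsequence on which the nilmanifolds are fixed.

We may assume $g_{j,N}(0)=1$. Indeed, write $g(0)=c\gamma$ with $c$ bounded and $\gamma\in\Gamma$, and replace $g$ by $c^{-1}g\gamma^{-1}$ and $F$ by $F(c\,\cdot)$. By Arzelà–Ascoli we may also take the functions $F_j$ independent of $N$, at the cost of an error $o(1)$.

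Put $f_j(t)=F_j(g_{j,N}(t)\Gamma_j)$. Below, $\kappa$ denotes quantities tending to $0$ with $\delta$. Apply (B) to one factor at a time, and recall that the Gowers norm controls the mean. This gives
$$N^{-d}\sum_{x\in[N]^d}\prod_jf_j(u_j\cdot x)\le(1-\rho_0)^d-\theta+\kappa+o(1),\tag{5}$$
$$\sum_{t\in I\cap\mathbb Z}(1-f_j(t))\le\#S_j+(\kappa+o(1))N.\tag{6}$$

Apply Lemma 1. For real $t$ put $\tilde f_{j,b}(t)=F_j(\tilde g_{j,N}(t)\beta_{b,j}\Gamma_j)$, where $\beta_{b,j}$ is the $j$-th component of $\beta_b$. Taking $P=[0,1]^d$ and $\Phi=\prod_jF_j$ shows that the left side of (5) equals
$$\mathbb E_b\,N^{-d}\int_{[0,N]^d}\prod_j\tilde f_{j,b}(u_j\cdot x)\,dx+o(1).\tag{7}$$

Since $u_j$ is primitive, $u_j\cdot x$ is the first coordinate of a unimodular coordinate system. Take $P=[-C,C]\times[0,1]^{d-1}$ in that system, and $\Phi=1-F_j$. Then (4) and (6) give
$$\mathbb E_b\int_I(1-\tilde f_{j,b})\le\#S_j+(\kappa+o(1))N.\tag{8}$$

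Choose $b$ and $\tau_1,\dots,\tau_k\in[0,1]$ independently and uniformly. Apply Theorem 1 to $[0,N]^d$ and the random sets
$$\tilde S_j=\{t\in I:\tilde f_{j,b}(t)\le\tau_j\}.$$
By (8), their parameter $\tilde\rho$ has mean at most $\rho_0+\kappa+o(1)$. The expected uncovered proportion is the main term of (7). Since $r\mapsto(1-r)_+^d$ is convex and nonincreasing, this proportion is at least
$$\mathbb E(1-\tilde\rho)_+^d\ge(1-\rho_0-\kappa-o(1))_+^d.$$
For small $\delta$ this contradicts (5). □

### 6.3 The Exact Count for Large Clusters

**Theorem 3:** *For $\sigma\ge3/4$, at least $d(a-1)$ nodes are needed, and equality forces one hyperplane in each gap between layers.*

**Proof.** A solution for $\sigma$ is also a solution for side $3/4$, which we use until the final step. Put
$$L=a-\tfrac14,\qquad \ell=\tfrac a2+\tfrac14,\qquad G_m=[m+\tfrac38,\,m+\tfrac58].$$
The clusters lie in $[\frac58,a+\frac38]^d$, a cube of side $L$. Call each of the $d(a-1)$ pairs $(i,m)\in[d]\times[a-1]$ a *wall*.

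Let $H=\{w\cdot x=t\}$ be a hyperplane of the network. For $w_i\ne0$, define
$$s_i=\sum_{k\ne i}\frac{|w_k|}{|w_i|},\qquad 
J_i(H)=\Big\{\frac{t-\sum_{k\ne i}w_kx_k}{w_i}:\ x_k\in[\tfrac58,a+\tfrac38]\Big\}.$$
The interval $J_i(H)$ has length $Ls_i$. Say that $H$ *follows* the wall $(i,m)$ if $J_i(H)$ meets $G_m$ and has at least half its length in $G_m$. In that case
$$|J_i(H)\setminus G_m|\le\tfrac14,\qquad J_i(H)\subset[m+\tfrac18,m+\tfrac78],\qquad s_i\le\tfrac1{2L}<1.\tag{9}$$
At most one index $i$ has $s_i<1$, so $H$ follows at most one wall.

For each wall that is followed, *select* one hyperplane following it. Call the other walls *free*, and let $f$ be their number. We show that there are at least $f$ unselected hyperplanes, and more than $f$ if $f>0$.

*Covering a free wall.* Obtain $E_i$ from $\bigcup_{z\in[a]}[z-\frac38,z+\frac38]$ by deleting $J_i(H)$ for each $H$ selected for a wall in direction $i$. By (9),
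$$|E_i|\ge\tfrac34a-\tfrac14(a-1)=\ell.$$

Let $(i,m)$ be free and let $y\in\prod_{k\ne i}E_k$. The segment
$$\{x:\ x_i\in G_m,\ x_k=y_k\text{ for }k\ne i\}$$
joins clusters of different classes, so some hyperplane meets it. A hyperplane selected in a direction $k\ne i$ cannot do so, by the definition of $E_k$. A hyperplane selected for another wall in direction $i$ cannot do so, by (9).

A hyperplane with $w_i=0$ meets the segment only for a null set of $y$. One with $s_i=0$ would have to follow the free wall. Any other $H$ meets it only if
$$\sum_{k\ne i}w_ky_k\in t-w_i\,(J_i(H)\cap G_m).$$
Theorem 1, in dimension $d-1$, now gives
$$\sum_H\frac{|J_i(H)\cap G_m|}{s_i(H)}\ge\ell,$$
where the sum is over unselected $H$ with $w_i\ne0$ and $s_i>0$.

Let $g_i$ be the total length of $J_i(H)$ in the gaps $G_m$ for which $(i,m)$ is free. Put $B(H)=\sum_ig_i/s_i$, summing over $i$ with $w_i\ne0$ and $s_i>0$. Adding the inequalities for all free walls yields
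$$\sum_{H\text{ unselected}}B(H)\ge\ell f.\tag{10}$$

*Every hyperplane has $B(H)<\ell$.* If only one weight is nonzero, then $B(H)=0$. Otherwise normalize $\|w\|_1=1$, so that $1/s_i=|w_i|/(1-|w_i|)$. Always $g_i\le(a-1)/4\le L/4$.

If all $|w_i|\le1/2$, then $1/s_i\le2|w_i|$, and $B(H)\le L/2<\ell$.

Suppose instead that $|w_1|>1/2$, say, and put $s=s_1\in(0,1)$. For $i\ne1$ we have $1/s_i\le|w_i|/|w_1|$. Therefore
$$B(H)\le\frac{g_1}s+\frac{Ls}4.$$
There are two cases.

- If $Ls\le3/4$, then $J_1(H)$ meets at most one gap in positive length. Since $H$ follows no free wall, $g_1\le Ls/2$. Hence $B(H)\le L/2+3/16$.
- If $Ls\ge3/4$, note that any interval of length $r$ has at most $r/4+3/16$ of its length in the gaps. Hence
$$B(H)\le\frac L4+\frac3{16s}+\frac{Ls}4.$$
The right side is convex in $s$, and equals $L/2+3/16$ at both ends of $[3/(4L),1]$.

In both cases $B(H)\le L/2+3/16=a/2+1/16<\ell$.

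By (10), the number of unselected hyperplanes is at least $f$, and exceeds $f$ if $f>0$. There are $d(a-1)-f$ selected ones. So $n\ge d(a-1)$, and equality requires that every wall is followed and every hyperplane is selected.

*The case of equality.* Return to the original $\sigma$, and let $H_{i,m}$ follow $(i,m)$. All clusters lie in $K=[\frac12,a+\frac12]^d$. This cube extends the earlier one by $1/8$ on each side. By (9), over $K$ the hyperplane $H_{i,m}$ is a graph $x_i=\varphi_{i,m}$ with $m<\varphi_{i,m}<m+1$.

Consequently, a point $x\in K$ lying on no hyperplane has the same hidden bits as the grid point $z(x)$ given by
$$z(x)_i=1+\#\{m:x_i>\varphi_{i,m}\}.$$
Suppose $H_{i,m}$ met the interior of a cluster. Crossing it there, away from the other hyperplanes, would change $z(x)$ by $\pm e_i$. The output would then change inside the cluster, which is impossible. So each cluster interior lies on the same side of $H_{i,m}$ as its center. □

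### 6.4 The Asymptotic Count for Intact Clusters

**Lemma 2.** *Let $Q=\lceil2/\sigma\rceil$. A node that is constant on each cluster agrees on $[a]^d$ with a threshold function whose weights are integers of absolute value at most $Q^d$.*

**Proof.** Normalize $\|w\|_1=1$. If the node is on at a center $z$ and off at a center $z'$, constancy on the two clusters gives
$$w\cdot(z-z')>\sigma.\tag{11}$$
By Dirichlet's approximation theorem, there are an integer $1\le q\le Q^d$ and $u\in\mathbb Z^d$ with $\|qw-u\|_\infty\le1/Q$. Then $\|u\|_\infty\le q$. It suffices to show that $u\cdot z>u\cdot z'$ for all such pairs.

Suppose not. Choose a pair with $T=u\cdot(z'-z)\ge0$ and with $m=\|z'-z\|_1$ minimal. Write $z'-z$ as a sum of $m$ unit steps. Each step changes $u\cdot x$ by an integer in $[-q,q]$, which we call its value.

The steps cannot be split into two nonempty groups that both have nonnegative total value. Otherwise, taking one group from $z$ would lead to an intermediate grid point. That point, whether on or off, would form a closer offending pair with $z'$ or with $z$.

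We claim that $m\le2q$. Suppose $m>2q$.

- If $T\ge q$, one step of positive value can be split off.
- If $T<q$, order the steps as follows. Take a step of nonnegative value when the partial sum is at most $T$, and one of negative value otherwise. A suitable step is always available, since the final sum is $T$. All partial sums lie among the $2q$ integers in $(T-q,T+q]$. Two of the sums after $0,1,\dots,m-1$ steps therefore coincide, so a nonempty proper block of total value zero can be split off.

Both cases are impossible, which proves the claim. Since $u\cdot(z-z')\le0$, we obtain
$$w\cdot(z-z')\le\frac{(qw-u)\cdot(z-z')}q\le\frac m{qQ}\le\frac2Q\le\sigma.$$
This contradicts (11). □

**Theorem 4:** *Bounded integer weights, or preservation of the clusters, force $n\ge(1-o(1))da$.*

**Proof.** Lemma 2 reduces (ii) to (i), after nodes that are constant on the grid are discarded.

For (i), rescale and complement nodes as needed. On integer points, each node then has the form $\mathbf 1[u\cdot x\ge t]$, with $u$ from a fixed finite list of pairwise non-parallel primitive vectors.

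Fix $i$. Such a node distinguishes $x$ from $x+e_i$ for exactly $|u_i|$ integer values of $u\cdot x$. For each vector on the list, collect these values over all nodes with that normal. The corresponding lattice hyperplanes cover $[a-1]^d$. Theorem 2 therefore gives
$$\sum_{\text{nodes}}\frac{|u_i|}{\|u\|_1}\ge(1-o(1))a.$$
Summing over $i$ gives $n\ge(1-o(1))da$. □
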